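# The value of the Langevin drift in Dikin geometry: polyhedra and spectrahedra

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis-adjusted Dikin–Langevin sampler differs from the Dikin random walk by a drift that is present even when the target is uniform. Chok and Petzinna asked how fast this sampler mixes and what the drift contributes. We determine the worst-case relaxation times of both chains, optimally tuned, up to universal constants. For a linear matrix inequality of degree $\nu\ge 4d$ in dimension $d$, the relaxation time has order $\nu d^{3/2}$ with the drift and $\nu d^{2}$ without it, at the same cost per step. For polytopes it has order $\nu d$ in both cases. We also show that the drift brings no substantial gain on any individual polytope. For the uniform target and step sizes up to an inverse polylogarithm, the two chains have the same warm-start mixing time up to polylogarithmic factors.

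## 1 Introduction

Sampling from an explicitly constrained convex region is a basic step in volume computation, Bayesian inference and randomized optimization. We study the distribution

$$
\rho(x)\propto e^{-f(x)}\mathbb 1_U(x),\qquad U=\Big\{x\in\mathbb R^d:\ A(x)=A_0+\sum_{a=1}^d x_aA_a\succ0\Big\}, \tag{1}
$$

where the $A_a$ are real symmetric $n\times n$ matrices and the spectrahedron $U$ is nonempty and bounded. Let $\nu\le n$ be the degree of $\det A$. A polytope with $K$ inequalities corresponds to diagonal matrices and has $\nu=K$. An intersection of $m$ ellipsoids has $\nu=2m$.

The barrier $J=-\log\det A$ gives the preconditioner $C=(\nabla^2J)^{-1}$. The Dikin random walk proposes centered Gaussian steps with covariance proportional to $C$. The sampler of Chok and Petzinna [4] adds the Langevin drift $-C\nabla f+\nabla\cdot C$. They test the Metropolis-adjusted sampler on boxes and the unadjusted one on the unit ball, and they leave quantitative mixing bounds open. They single out $f=0$ as the case that would separate the effect of the barrier from that of the Langevin discretization.

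We show that the answer depends on the constraints. For $f=0$, the worst-case relaxation times are as follows.

| | Dikin random walk | Dikin–Langevin |
|---|---|---|
| Polytopes | $\Theta(\nu d)$ | $\Theta(\nu d)$ |
| Spectrahedra | $\Theta(\nu d^2)$ | $\Theta(\nu d^{3/2})$ |

We first prove the upper bounds, allowing a convex potential. We then give matching examples, valid for every fixed or randomized step size. Finally, we compare the two chains on an arbitrary given polytope.

## 2 Background

Unless stated otherwise, $f=0$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal, and $c$ denotes a small positive universal constant. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Metropolis–Hastings in Dikin Geometry

Put $H=\nabla^2J$ and $F=\log\det H$. Symmetry of $\nabla^3J$ gives $\nabla\cdot C=-C\nabla F$. Both chains therefore use a proposal of the form

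$$
q_{\gamma,h}(x,\cdot)=\mathcal N\big(x-\gamma h\,C(x)\nabla(F+f)(x),\ 2h\,C(x)\big), \tag{2}
$$

followed by the Metropolis–Hastings test, with infeasible proposals rejected. The walk has $\gamma=0$. The sampler of [4], without its optional regularization of $H$, has $\gamma=1$.

At equilibrium, accepted moves are described by the symmetric measure

$$
\mu(dx,dy)=\min\{\rho(x)q(x,y),\ \rho(y)q(y,x)\}\,dx\,dy\qquad\text{on }U\times U .
$$

Its total mass $\alpha_\gamma(h)$ is the acceptance rate. The Dirichlet form and the spectral gap are

$$
\mathcal E_{\gamma,h}(g)=\tfrac12\int(g(x)-g(y))^2\,d\mu,\qquad \operatorname{gap}=\inf_g\frac{\mathcal E_{\gamma,h}(g)}{\operatorname{Var}_\rho g}.
$$

The relaxation time is $1/\operatorname{gap}$. If $h$ is drawn independently at each iteration, as in [4], the Dirichlet form is averaged over $h$.

Let $P$ be the lazy version of the chain. We write $\tau(\varepsilon)$ for the least $k$ such that $\operatorname{Var}_\rho(P^kg)\le\varepsilon^2$ whenever $|g|\le1$. From an initial density at most $M\rho$, the total variation error after $\tau(\varepsilon)$ steps is at most $M\varepsilon$. For $\varepsilon\le1/2$, the spectral theorem gives

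$$
\tau(\varepsilon)\lesssim\frac{\log(1/\varepsilon)}{\operatorname{gap}},\qquad \operatorname{Var}_\rho g\le\tau(\varepsilon)\,\mathcal E(g)+\varepsilon^2\quad\text{for }|g|\le1. \tag{3}
$$

### 2.2 Known Mixing Bounds

*Dikin random walks* mix from a warm start in $O(Kd)$ steps on polytopes [9] and in $O(\nu d^2)$ steps for hyperbolic barriers, which include ours [14]. Repeating an inequality shows that the first bound cannot be improved [11], and we borrow this device. Kook and Vempala [10] treat curved constraints by multiplying the barrier by a dimensional factor. Gu et al. [7] state a bound $\widetilde O(nd)$ on spectrahedra for a walk with approximate Hessians. Theorem 2 below shows that no such bound holds for the walk with the exact log-determinant Hessian.

*Position-dependent Langevin proposals* of the form (2) go back to [18]. With a constant preconditioner and a smooth product target, the drift improves the step size from $d^{-1}$ to $d^{-1/3}$ [16]. With a variable preconditioner, the rejection rate has order $\sqrt h$ in fixed dimension [5], as it does for a random walk. The preconditioned sampler analyzed in [17] omits $\nabla\cdot C$, so it is the Dikin walk when $f=0$.

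*Other polytope samplers* need fewer iterations: $\widetilde O(d^2)$ with weighted metrics [3], and $\widetilde O(K)$ with the method of [6]. Our results on polytopes concern the two chains (2) and do not compete with these algorithms.

## 3 Main Results

### 3.1 Local Geometry

Both chains are affine invariant. A *frame at $x$* is a choice of affine coordinates in which $x=0$ and $H(0)=I$. After a congruence, $A(y)=I-Z(y)$, where $Z(y)=\sum_ay_aZ_a$ and $\operatorname{tr}(Z_aZ_b)=\delta_{ab}$. Let $\Pi$ be the orthogonal projection onto the span of the $Z_a$, and define

$$
\Sigma=\sum_aZ_a^2,\qquad \kappa=\operatorname{tr}\Sigma^2,\qquad \omega=\sum_{a,b}\operatorname{tr}(Z_aZ_bZ_aZ_b).
$$

Then $\operatorname{tr}\Sigma=d$ and $|\omega|\le\kappa\le d^2$. The tensor $T=\nabla^3J(0)$ and the vector $t=\nabla F(0)$ satisfy

$$
T_{abc}=2\operatorname{tr}(Z_aZ_bZ_c),\qquad t_a=\sum_bT_{abb},\qquad Z(t)=2\Pi\Sigma,\qquad |t|\le2\sqrt\kappa . \tag{4}
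$$

For a polytope, $Z(y)=\operatorname{diag}(u_i\cdot y)$ with $\sum_iu_iu_i^\top=I$. The diagonal entries of $\Sigma$ are the leverage scores $\sigma_i=|u_i|^2\le1$, and $\omega=\kappa\le d$.

### 3.2 Worst-Case Rates

Set

$$
D=\begin{cases}d&\text{for polytopes, with }\gamma=0\text{ or }1,\\ d^{3/2}&\text{for spectrahedra, with }\gamma=1,\\ d^2&\text{for spectrahedra, with }\gamma=0.\end{cases}
$$

**Theorem 1.** *Let $f\in C^2(U)$ satisfy $\nabla f^\top C\nabla f\le B^2$ and $0\preceq\nabla^2f\preceq LH$. For every $h\le h_*:=c/(D+B^2+Ld)$,*

$$
\operatorname{gap}\gtrsim h/\nu .
$$

*In particular, for $f=0$, the Dikin–Langevin sampler with $h=h_*$ or $h\sim\operatorname{Unif}(0,h_*)$ has $\tau(\varepsilon)\lesssim\nu d^{3/2}\log(1/\varepsilon)$ on every spectrahedron.*

Appendix A contains the proof. The reason for the exponent is as follows. The drift removes the trace $t$ from the leading term of the log acceptance ratio, which leaves a variance of order $h\|T\|_F^2$. If the $Z_a$ represent the edges of a graph, then $\kappa$ counts paths of length two, while $\|T\|_F^2$ counts triangles. A graph with $d$ edges can have about $d^2$ such paths, but only $O(d^{3/2})$ triangles.

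**Remark 1 (Implementation).** With dense linear algebra, a step of the walk costs $O(dn^3+d^2n^2)$ operations. The matrices $Z_a$, and hence $\Sigma$ and $t$, can be computed within the same bound. The saving of $\sqrt d$ iterations is therefore also a saving in running time.

**Theorem 2.** *Let $d$ be sufficiently large and $N\ge4d$. In each of the three cases, there is a body of that class in $\mathbb R^d$, with $\nu\le n\le N$, such that for every fixed or independently randomized step size,*

$$
\operatorname{gap}\lesssim\frac1{ND},\qquad \tau(1/2)\gtrsim ND .
$$

The examples are built in Section 4 and assembled in Appendix C. They use the following observation. If $S(y,x)=-S(x,y)$ on $U\times U$, then symmetry of $\mu$ gives

$$
\alpha_\gamma(h)\le2\mu(S\le0)\le2\int\mathbb P_{y\sim q(x,\cdot)}\big(S(x,y)\le0\big)\,d\rho(x). \tag{5}
$$

A statistic that detects the direction of a proposed move thus forces rejection. Appendix B shows that the skewness of the logarithmic change in the slacks is such a statistic.

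**Proposition 1.** *For each $\lambda\in(0,1]$ there is $c_\lambda>0$ with the following property. Every spectrahedron has a statistic $S$, antisymmetric on $U\times U$, such that for $\gamma\in\{0,1\}$,*

$$
\mathbb P_{y\sim q(x,\cdot)}\big(S(x,y)\le0\big)\lesssim\exp\big(-c_\lambda(h\kappa)^{1/3}\big)
$$

*at every point $x$ where $h\|\Sigma\|\le c_\lambda$ and*

$$
\omega+2\|\Sigma-\Pi\Sigma\|_F^2\ge\lambda\kappa . \tag{6}
$$

### 3.3 Comparison on an Arbitrary Polytope

Diagonal matrices commute, so on a polytope (6) holds everywhere with $\lambda=1$. This leads to a comparison that does not rely on worst-case examples.

**Theorem 3.** *There are universal constants $h_0,c_0>0$ such that the following hold for every polytope with $K$ inequalities and all $\gamma,\hat\gamma\in\{0,1\}$.*

*(a) The optimal product of step size and acceptance rate satisfies*

$$
\sup_{h\le h_0}h\,\alpha_\gamma(h)\ \asymp\ \sup_{a\ge1}\frac{\rho(\kappa\le a)}a .
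$$

*In particular, the drift changes it by at most a universal factor.*

*(b) Let $0<\delta\le1/2$, $\ell=c_0\log(K/\delta)$, $h\le\ell^{-60}$ and $\hat h=h\ell^{-10}$. For every bounded $g$,*

$$
\mathcal E_{\gamma,h}(g)\le\ell^{18}\,\mathcal E_{\hat\gamma,\hat h}(g)+\delta\|g\|_\infty^2 .
$$

*(c) Let $\varepsilon\le1/4$ and $\ell=3c_0\log(K/\varepsilon)$. Suppose one chain, with fixed or random step sizes at most $\ell^{-60}$, has mixing time $\tau(\varepsilon)$. Then the other can be tuned to have $\hat\tau(2\varepsilon)\le\ell^{20}\tau(\varepsilon)$.*

The proof is in Appendix D.

**Remark 2.** A step with $h\asymp1/d$ has about the size of the Dikin ellipsoid. When $K/\varepsilon$ is polynomial in $d$, parts (b) and (c) allow steps that are longer by a factor $\sqrt d/\operatorname{polylog}d$.

## 4 Applications

We bound $h\alpha_\gamma(h)$ on three bodies. On a product of bodies the proposal is a product. Integrating out one factor shows that the acceptance rate of the product is at most that of either factor.

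### 4.1 Unit Ball Constraint

In $\mathbb R^k$, $k\ge6$, take $A(x)=\begin{pmatrix}1&x^\top\\x&I\end{pmatrix}$. With $b=1-|x|^2$, we have $J=-\log b$ and $H=2I/b+4xx^\top/b^2$. For the random walk,

$$
|y|^2-|x|^2\ge2x\cdot(y-x)+hbV,
$$

where $V\sim\chi^2_{k-1}$ comes from the tangential coordinates. The first term on the right is an independent centered Gaussian of variance at most $2hb^2$. Applying (5) with $S=|y|^2-|x|^2$ gives

$$
h\alpha_0(h)\le2\,\mathbb E\big[he^{-hV^2/4}\big]\lesssim\mathbb EV^{-2}\lesssim k^{-2}\qquad\text{for all }h>0. \tag{7}
$$

### 4.2 Box Constraints

On $(-1,1)^k$, $k\ge4$, the two leverage scores of each coordinate sum to one, so $\kappa\ge k/2$. For $h\le c$, Proposition 1 and (5) give $\alpha_\gamma(h)\lesssim\exp(-c(hk)^{1/3})$.

For $h\ge c$, we have $\alpha_\gamma(h)\le p^k$, where $p$ is the stationary probability that one proposed coordinate lies in $(-1,1)$. That coordinate is Gaussian with variance at least $h(1-|x|)^2/2$. Whatever its mean, this implies $p\le1-c'$ for a universal $c'>0$. It also implies

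$$
p\lesssim h^{-1/4}\int_{-1}^1(1-|x|)^{-1/2}dx\lesssim h^{-1/4}.
$$

Hence $hp^k\lesssim(1-c')^{k-4}$. Combining the two ranges, for both chains,

$$
\sup_{h>0}h\alpha_\gamma(h)\lesssim k^{-1},\qquad \sup_{h\ge c/\sqrt k}h\alpha_\gamma(h)\lesssim k^{-3/2}. \tag{8}
$$

### 4.3 Matrix Interval Constraint

Consider the symmetric $r\times r$ matrices with $0\prec X\prec I$, described by $A=X\oplus(I-X)$, with $r$ large. By orthogonal invariance, take $X=\operatorname{diag}(x_i)$. Let $E_{ij}$, $i\le j$, be the standard orthonormal basis of symmetric matrices. Then a frame is given by

$$
Z_{ij}=\big(-\sqrt{w_{ij}}\,E_{ij}\big)\oplus\big(\sqrt{1-w_{ij}}\,E_{ij}\big),\qquad \frac{w_{ij}}{1-w_{ij}}=\frac{(1-x_i)(1-x_j)}{x_ix_j}.
$$

It follows that $\Sigma=\operatorname{diag}(p_i)\oplus\operatorname{diag}(p_i')$ with $p_i+p_i'=(r+1)/2$. Thus $\|\Sigma\|\le r$ and $\kappa\asymp r^3$. Within each block all entries have the same sign, so $\omega\ge0$.

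The matrices $x_iE_{ii}\oplus(1-x_i)E_{ii}$ have norm at most one. They are orthogonal to each other and to every $Z_{jk}$. Therefore

$$
\|\Sigma-\Pi\Sigma\|_F^2\ge\sum_i\big(x_ip_i+(1-x_i)p_i'\big)^2\ge\frac{r^2}4\sum_i\min(x_i,1-x_i)^2 .
$$

Under $\rho$, the eigenvalues have density proportional to $\prod_{i<j}|x_i-x_j|$ on $[0,1]^r$. Restricting $x_i$ to $[\frac{2i-2}{2r},\frac{2i-1}{2r}]$ shows that the normalizing integral is at least $e^{-O(r^2)}$. If half the eigenvalues are within $a$ of $\{0,1\}$, then a quarter are near the same endpoint, and the product is at most $a^{cr^2}$.

Taking $a$ small, we conclude that (6) holds with a universal $\lambda$ outside a set of probability $e^{-r^2}$. Proposition 1 and (5) now give

$$
\sup_{h\le c/r}h\alpha_1(h)\lesssim r^{-3}. \tag{9}
$$

## 5 Conclusion

For the uniform distribution on a polytope, the performance of the Dikin–Langevin sampler comes from the barrier. The drift cannot cancel the skewness created by commuting constraints. On spectrahedra it does cancel the dominant error of the walk, and it improves the worst-case relaxation time by exactly the order $\sqrt d$.

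Several questions remain. Theorem 3 does not cover arbitrarily large steps or nonconstant potentials, so it does not contradict the gains observed for Gaussian targets in [4]. Our lower bound $\nu d^{3/2}$ uses a semidefinite constraint, and a better warm-start rate may hold for intersections of ellipsoids. The triangle estimate uses matrix multiplication, which leaves the exponent for general hyperbolic barriers open.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17, 1997.

[2] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 319, 2001.

[3] Y. Chen and Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.

[4] J. Chok and D. Petzinna. Constrained Dikin–Langevin diffusion for polyhedra. arXiv:2510.04582, 2025.

[5] M. Fathi and G. Stoltz. Improving dynamical properties of Metropolized discretizations of overdamped Langevin dynamics. *Numerische Mathematik*, 136, 2017.

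[6] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

[7] Y. Gu, N. L. Kuang, Y.-A. Ma, Z. Song, and L. Zhang. Log-concave sampling from a convex body with a barrier: a robust and unified Dikin walk. *NeurIPS*, 2024.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, 37, 2012.

[10] Y. Kook and S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. *COLT*, 2024.

[11] A. Laddha, Y. T. Lee, and S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.

[12] G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Transactions of the AMS*, 309, 1988.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

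[14] H. Narayanan. Randomized interior point methods for sampling and optimization. *Annals of Applied Probability*, 26, 2016.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

[16] G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society B*, 60, 1998.

[17] V. Srinivasan, A. Wibisono, and A. Wilson. High-accuracy sampling from constrained spaces with the Metropolis-adjusted preconditioned Langevin algorithm. *ALT*, 2025.

[18] T. Xifara, C. Sherlock, S. Livingstone, S. Byrne, and M. Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. *Statistics & Probability Letters*, 91, 2014.

## A Proof of Theorem 1

Throughout the appendices, $\xi\sim\mathcal N(0,I_d)$ and $\Gamma=Z(\xi)$. We use three standard facts, for $p\ge2$.

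- **(G1)** $\|\Psi-\mathbb E\Psi\|_{L^p}\lesssim\sqrt p\,\||\nabla\Psi|\|_{L^p}$ for smooth $\Psi(\xi)$ [15].
- **(G2)** $\|\Psi\|_{L^p}\lesssim p^{k/2}\|\Psi\|_{L^1}$ for polynomials of degree $k\le4$ [8].
- **(G3)** $\mathbb E\operatorname{tr}\Gamma^4=2\kappa+\omega$ by Wick's formula, and $\mathbb E\operatorname{tr}\Gamma^6\le15\operatorname{tr}\Sigma^3$ [2].

Work in a frame at the current point, at first with $f=0$. Write $s=\sqrt{2h}$ and $\Theta=\gamma Z(t)$. The proposal is $y=s\xi-\gamma ht$, so

$$
Z:=Z(y)=s\Gamma-h\Theta,\qquad \|\Theta\|_F\le2\sqrt\kappa .
$$

With $G=\nabla F^\top C\nabla F$, the log acceptance ratio is

$$
R=-\frac{y^\top(H(y)-I)y}{4h}+\frac{F(y)}2+\frac\gamma2\,y\cdot(\nabla F(y)+t)-\frac{\gamma h}4\big(G(y)-G(0)\big). \tag{10}
$$

Call a random quantity *small* if it tends to zero in probability as the constant in $h_*$ tends to zero, uniformly in all other data.

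**Part 1: A bound in terms of $\kappa$.** We have

$$
H(y)_{ab}=\operatorname{tr}\big((I-Z)^{-1}Z_a(I-Z)^{-1}Z_b\big). \tag{11}
$$

For $V=Z(v)$, differentiation gives

$$
\nabla^2F(0)[v,v]=4\operatorname{tr}(\Sigma V^2)+2\sum_a\operatorname{tr}(VZ_aVZ_a)-\|T[v]\|_F^2. \tag{12}
$$

By Bessel's inequality, $\|T[v]\|_F^2\le4\operatorname{tr}(\Sigma V^2)$. So (12) is at most $10\operatorname{tr}(\Sigma V^2)$ in absolute value.

Suppose $\|Z\|\le1/4$, and let $M=(I-\theta Z)^{-1/2}$ for $\theta\in[0,1]$. At $\theta y$, the local matrix of a direction $v$ is $MZ(v)M$. Thus $H(\theta y)$ is comparable to $I$. Computing in an eigenbasis of $H(\theta y)$ gives $\Sigma(\theta y)\preceq O(1)M\Sigma M$. Since $M$ commutes with $Z$,

$$
G(\theta y)\le4\kappa(\theta y)\lesssim\kappa,\qquad |\nabla^2F(\theta y)[y,y]|\lesssim\operatorname{tr}(\Sigma Z^2)\le h\kappa+h^{-1}\operatorname{tr}Z^4 .
$$

Also $y^\top(H(\theta y)-I)y=2\theta\operatorname{tr}Z^3+O(\operatorname{tr}Z^4)$. Hence

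$$
|R|\lesssim\mathcal M:=h^{-1}|\operatorname{tr}Z^3|+h^{-1}\operatorname{tr}Z^4+|t\cdot y|+h\kappa\qquad\text{if }\|Z\|\le1/4. \tag{13}
$$

By (G1)–(G3), $\|\operatorname{tr}\Gamma^4\|_{L^p}\lesssim p^2\kappa$ and $\|\operatorname{tr}\Gamma^3\|_{L^p}\lesssim p^{3/2}\sqrt\kappa$. If $h^2\kappa\le1$, then $\operatorname{tr}(h\Theta)^4\le16h^2\kappa$. Hölder's inequality for Schatten norms then gives

$$
\operatorname{tr}Z^4\lesssim h^2(\operatorname{tr}\Gamma^4+\kappa),\qquad |\operatorname{tr}Z^3-s^3\operatorname{tr}\Gamma^3|\lesssim h^2\sqrt\kappa\,(\operatorname{tr}\Gamma^4+\kappa)^{1/2}.
$$

Consequently, when $h^2\kappa\le1$,

$$
\|\mathcal M\|_{L^p}\lesssim p^2\big(\sqrt{h\kappa}+h\kappa\big),\qquad \mathbb P(\|Z\|>1/4)\lesssim h^2\kappa . \tag{14}
$$

Thus $R$ is small in the cases $D=d$ and $D=d^2$.

**Part 2: The triangle estimate.** We claim that

$$
\|T\|_F^2\le64\,d^{3/2}. \tag{15}
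$$

The argument is a matrix version of the splitting into high and low degrees used to count triangles [1]. Let $E$ be the spectral projection of $\Sigma$ onto the eigenvalues above $\sqrt d$, and let $E'=I-E$. Then $\operatorname{rank}E\le\sqrt d$, and

$$
\sum_{a,b}\|Z_aE'Z_b\|_F^2=\operatorname{tr}(\Sigma E'\Sigma E')\le d^{3/2}.
$$

Decompose $\operatorname{tr}(Z_aZ_bZ_c)$ as

$$
\operatorname{tr}(Z_aE'Z_bZ_c)+\operatorname{tr}(Z_aEZ_bE'Z_c)+\operatorname{tr}(Z_aEZ_bEZ_cE')+\operatorname{tr}(Z_aEZ_bEZ_cE).
$$

In each of the first three tensors, apply Bessel's inequality to the factor not cyclically adjacent to $E'$. Each has squared norm at most $d^{3/2}$. The fourth is a restriction of the trilinear form $(X,Y,V)\mapsto\operatorname{tr}(XEYEVE)$. On all matrices, this form has squared norm $(\operatorname{rank}E)^3\le d^{3/2}$. The triangle inequality and (4) prove (15).

**Part 3: Cancellation for $\gamma=1$.** For complex $y$ with $|y|\le1/6$, formula (11) gives $\|H(y)-I\|\le3|y|$. Thus $F=\operatorname{tr}\log H$ is holomorphic there and $|F|\le d$. Cauchy's estimates give

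$$
|\nabla F|+\|\nabla^2F\|\lesssim d,\qquad |G|\lesssim d^2\qquad\text{for }|y|\le1/8. \tag{16}
$$

Regard (10) as a function of $(s,\xi)$, with $h=s^2/2$. Let $N\ge\sqrt d$. For complex $|\xi|\le2N$ and $|s|\le1/(24N)$, we have $|y|\le3|s|N\le1/8$. On this set $R$ is holomorphic, vanishes at $s=0$, and satisfies $|R|\lesssim N^2$. Write $R=\sum_{k\ge1}s^kR_k(\xi)$. Cauchy's estimates, with $N=\max(|\xi|,\sqrt d)$, yield

$$
|R_k(\xi)|\lesssim24^kN^{k+2},\qquad|\nabla R_k(\xi)|\lesssim24^kN^{k+1}. \tag{17}
$$

By (G1), $\operatorname{Var}R_2\lesssim d^3$ and $\operatorname{Var}R_3\lesssim d^4$. Since $R(-s,-\xi)=R(s,\xi)$, the coefficient $R_3$ is odd and has mean zero.

Expanding (10), with $W=\nabla^2F(0)$ and $J_4=\nabla^4J(0)$, gives

$$
R_1=-\tfrac12\big(T[\xi,\xi,\xi]-3t\cdot\xi\big),
$$

$$
R_2=\tfrac34T[\xi,\xi,t]-\tfrac14J_4[\xi,\xi,\xi,\xi]-\tfrac34|t|^2+\tfrac34W[\xi,\xi].
$$

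The first coefficient is a third-order Hermite polynomial, so $\mathbb ER_1^2=\frac32\|T\|_F^2$. For the second, use

$$
\mathbb ET[\xi,\xi,t]=|t|^2,\qquad \operatorname{tr}W=\tfrac13\mathbb EJ_4[\xi,\xi,\xi,\xi]-\|T\|_F^2 .
$$

All terms of possible size $d^2$ cancel, leaving $\mathbb ER_2=-\frac34\|T\|_F^2$. By (15),

$$
\mathbb E|sR_1+s^2R_2+s^3R_3|\lesssim\sqrt{hd^{3/2}}+hd^{3/2}+h^{3/2}d^2 .
$$

By (17), the remaining terms sum to $O(h^2N^6)$ when $sN\le1/48$. Since $\mathbb EN^2\le2d$, it follows that $R$ is small for $h\le cd^{-3/2}$.

**Part 4: The potential.** Adding $f$ changes the proposal law by $O(B\sqrt h)$ in total variation, so the expression (10) remains small. Moreover, $\mathbb E|y|^2\lesssim hd$, so we may assume $|y|\le1/8$. The additional terms in the log ratio are

$$
f(0)-f(y)+\frac\gamma2\,y\cdot(\nabla f(0)+\nabla f(y))-\frac{\gamma h}4\Big[\nabla f^\top C\nabla f+2\nabla f^\top C\nabla F\Big]_0^y .
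$$

Along the segment, $|\nabla F|+\|\nabla^2F\|\lesssim D/\sqrt d$. This follows from (16) for spectrahedra, and from (4) and (12) for polytopes. The additional terms are therefore

$$
O\Big(|\nabla f(0)\cdot y|+L|y|^2+hB^2+h|y|(B+L)D/\sqrt d\Big).
$$

The first of these occurs only for $\gamma=0$, when its mean is $O(B\sqrt h)$. The last has mean $O(hD\cdot B\sqrt h+hLd\cdot\sqrt{hD})$, because $D\le d^2$. All four are small. We can thus choose $h_*$ so that the rejection probability is at most $1/10$ at every point.

**Part 5: Conductance.** We finish by the standard argument of [9, 13]. Work in a frame at $x$, and let $|x'|\le c\sqrt h$. By (16), the proposal means at $x$ and $x'$ differ by $O(|x'|+hB)$. Also $\|H(x')-I\|_F\le3\sqrt d\,|x'|$. By Pinsker's inequality the proposals are within $1/10$ in total variation, so the transition laws are within $3/10$.

If $p,x,x',p'$ lie in this order on a chord with endpoints $p,p'$, the cross-ratio distance is

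$$
d_U(x,x')=\frac{|x-x'|\,|p-p'|}{|p-x|\,|x'-p'|}\ \ge\ \|Z(x')\|\ \ge\ \frac{|x'|}{\sqrt\nu}.
$$

The last step holds because $\operatorname{rank}Z(x')$ is the degree of $\det A$ along the chord. The isoperimetric inequality of [13] states that $\rho(E_3)\ge d_U(E_1,E_2)\rho(E_1)\rho(E_2)$ for every measurable partition of $U$ and every log-concave $\rho$.

Given $E\subset U$, let $E_1\subset E$ and $E_2\subset E^c$ consist of the points that change sides with probability less than $1/4$. Let $E_3$ be the rest. Then $d_U(E_1,E_2)\gtrsim\sqrt{h/\nu}$ and $\mu(E\times E^c)\ge\rho(E_3)/8$. Either $E_3$ contains half of one side, or $\rho(E_1)\rho(E_2)\ge\rho(E)\rho(E^c)/4$. In both cases,

$$
\mu(E\times E^c)\gtrsim\sqrt{h/\nu}\,\rho(E)\rho(E^c).
$$

Cheeger's inequality [12] gives $\operatorname{gap}\gtrsim h/\nu$. Averaging Dirichlet forms handles the randomized step size. ∎

## B Proof of Proposition 1

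**Part 1: The statistic.** Fix an odd smooth function $\psi_0$, supported in $[-1,1]$ and equal to $z^3$ near zero. For $0<a\le1$, set

$$
\psi(z)=a^3\psi_0\big(-a^{-1}\log(1-z)\big)\quad(z<1),\qquad \psi(z)=0\quad(z\ge1).
$$

Define $S(x,y)=\operatorname{tr}\psi(Z(y))$ in a frame at $x$. The eigenvalues of $I-Z(y)$ are those of $A(x)^{-1}A(y)$. Exchanging $x$ and $y$ inverts them, so $S$ is antisymmetric on $U\times U$. For all real $z$,

$$
|\psi''(z)|\lesssim a,\qquad \psi(z)=z^3+\tfrac32z^4+O_a(|z|^5),\qquad \psi'(z)=3z^2+O_a(|z|^3),\qquad\psi'(z)=O_a(z^2).
$$

**Part 2: Its mean.** A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Applying this to $\psi'$ gives

$$
S=\operatorname{tr}\psi(s\Gamma)-h\operatorname{tr}\big(\Theta\,\psi'(s\Gamma)\big)+O(ah^2\kappa).
$$

By (G3), $\mathbb E\operatorname{tr}\Gamma^6\lesssim\|\Sigma\|\kappa$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}|\Gamma|^5\lesssim\|\Sigma\|^{1/2}\kappa$. Since $\mathbb E\Gamma^2=\Sigma$ and $\Theta=2\gamma\Pi\Sigma$,

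$$
\mathbb ES=6h^2\big(2\kappa+\omega-2\gamma\|\Pi\Sigma\|_F^2\big)+\Big(O(a)+O_a\big(\sqrt{h\|\Sigma\|}\big)\Big)h^2\kappa .
$$

By (6), the first term is at least $6\lambda h^2\kappa$. Choose $a$, and then $c_\lambda$, so small that $\mathbb ES\ge3\lambda h^2\kappa$.

**Part 3: Its fluctuations.** We have

$$
|\nabla_\xi S|\le s\|\psi'(Z)\|_F=O_a\Big(h^{3/2}\big((\operatorname{tr}\Gamma^4)^{1/2}+\sqrt\kappa\big)\Big).
$$

By (G1) and (G2), $\|S-\mathbb ES\|_{L^p}=O_a(p^{3/2}h^{3/2}\sqrt\kappa)$. Apply Markov's inequality with $p$ a small multiple of $(h\kappa)^{1/3}$. If this $p$ is less than $2$, the claimed bound is trivial. ∎

## C Proof of Theorem 2

Choose a body $U_0\subset\mathbb R^{d-1}$ as follows.

- For $D=d$, take the cube.
- For $D=d^2$, take the ball.
- For $D=d^{3/2}$, take the product of the matrix interval with $r=\lfloor\sqrt d\rfloor$ and a cube in the remaining dimensions, of which there are at least $d/3$.

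Each body is described by matrices of order at most $2d$. By (7)–(9), its acceptance rate $\alpha^0$ satisfies $h\alpha^0(h)\lesssim1/D$ for all $h>0$.

Let $U=U_0\times(-1,1)$, with each inequality of the last factor listed $j=\lfloor N/4\rfloor$ times. Then $n\le N$. The last coordinate $g$ satisfies $|g|\le1$ and has variance $1/3$. Its proposed increment has mean $O(h/j)$ and variance $O(h/j)$. The second moment of this increment, restricted to proposals in $(-1,1)$, is therefore $O(h/j)$.

For nonnegative numbers, $\min(ab,a'b')\le(a+a')\min(b,b')$. Applying this to the two factors of the proposal density gives

$$
\mathcal E_{\gamma,h}(g)\lesssim\frac hj\,\alpha^0(h)\lesssim\frac1{ND}.
$$

This bound survives averaging over $h$. The definition of the gap and (3) give both conclusions. ∎

## D Proof of Theorem 3

**Part 1: Acceptance rates.** Let $a\ge1$ and $h=c/a$. By (13) and (14), the acceptance probability is at least $1/2$ on $\{\kappa\le a\}$. This gives the lower bound in (a). For $h\le h_0$, Proposition 1 and (5) give

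$$
h\alpha_\gamma(h)\lesssim h\sum_{j\ge0}e^{-c2^{j/3}}\rho(\kappa\le2^j/h)\lesssim\sup_{a\ge1}\frac{\rho(\kappa\le a)}a .
$$

**Part 2: Stability of frames.** We turn to (b), taking $c_0$ large. Put

$$
\eta=\sqrt h\,\ell^4\le\ell^{-26},\qquad\Omega_j=\{x:h\kappa(x)\le j\ell^4\}.
$$

A probability is *negligible* if it is $O(e^{-\ell})$. A vector $\Delta$ is *$j$-short at $m$* if $|u_i\cdot\Delta|\le j\eta\sqrt{\sigma_i}$ for all $i$, in a frame at $m$. A point $m'$ is *close to $m$* if $m'-m$ is $2$-short at $m$.

If $m'$ is close to $m$, a frame at $m'$ is given by

$$
u_i'=\frac{Qu_i}{1-\zeta_i},\qquad Q=H(m')^{-1/2},\qquad \zeta_i=u_i\cdot(m'-m).
$$

Here $\|Q-I\|\lesssim\eta$ and $|\zeta_i|\le2\eta$. Hence $|u_i'-u_i|\lesssim\eta\sqrt{\sigma_i}$, and $\sigma_i$ and $\kappa$ change by factors $1+O(\eta)$. The matrices with rows $u_i$ and $u_i'$ differ by $O(\eta)$ in operator norm.

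With $z_i=u_i\cdot\Delta$, formulas (4) and (12) read

$$
t=2\sum_i\sigma_iu_i,\qquad W[\Delta,\Delta]=6\sum_i\sigma_iz_i^2-4\Big\|\sum_iz_iu_iu_i^\top\Big\|_F^2 .
$$

For any coefficients $b_i$, we have $|\sum b_iu_i|^2\le\sum b_i^2$ and $\|\sum b_iu_iu_i^\top\|_F^2\le\sum\sigma_ib_i^2$. In particular, $|t'-t|\lesssim\eta\sqrt\kappa$.

Now suppose $m\in\Omega_3$, $|z_i|\le2\eta\sqrt{\sigma_i}$ and $|z_i'-z_i|\lesssim\eta^2\sqrt{\sigma_i}$. The same inequalities show that, on replacing $(u,z)$ by $(u',z')$,

$$
h^{-1}\sum_iz_i^4,\quad W[\Delta,\Delta]\quad\text{and}\quad h|t|^2\qquad\text{each change by }O(\eta\ell^{20})=O(\ell^{-6}). \tag{18}
$$

**Part 3: Intermediate points of a proposed move.** Write $q=q_{\gamma,h}$. Let $\mathcal G$ be the set of pairs $(x,\Delta)$ with $x\in\Omega_1$ and $\Delta$ $1$-short at $x$. For these pairs, the segment $[x,x+\Delta]$ lies in $\Omega_2$, and $\Delta$ is $2$-short at each of its points.

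Fix $\theta\in[0,1]$. We construct $\mathcal G_\theta\subset\mathcal G$, by removing a set of negligible probability under $\rho(dx)q(x,x+\Delta)d\Delta$, such that for every vector field $w$,

$$
\int_{\mathcal G_\theta}\big(w(x+\theta\Delta)\cdot\Delta\big)^2q(x,x+\Delta)\,d\Delta\,d\rho(x)\lesssim h\ell^7\int_{\Omega_2}w^\top Cw\,d\rho . \tag{19}
$$

A pointwise density bound would lose a factor exponential in $h\kappa$. Instead, we show that the density of the intermediate point varies slowly, and then use conservation of mass.

The substitution $m=x+\theta\Delta$ preserves Lebesgue measure. Write $q(x,x+\Delta)=\varphi_m(\Delta)e^{\Lambda}$, where $\varphi_m$ is the density of $\mathcal N(0,2hC(m))$. In a frame at $m$,

$$
\Lambda=\tfrac12F(x)-\tfrac1{4h}\Delta^\top(H(x)-I)\Delta-\tfrac\gamma2\Delta\cdot\nabla F(x)-\tfrac{\gamma h}4G(x),\qquad x=-\theta\Delta .
$$

Suppose $m\in\Omega_3$ and $\Delta$ is $2$-short at $m$. Taylor's formula and (18), applied along the segment, give $\Lambda=\Lambda_1+\Lambda_2+O(\ell^{-6})$, where

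$$
\Lambda_1=\frac\theta{2h}\sum_iz_i^3-\frac{\theta+\gamma}2\,t\cdot\Delta,\qquad \Lambda_2=-\frac{3\theta^2}{4h}\sum_iz_i^4+\frac{\theta^2+2\gamma\theta}4W[\Delta,\Delta]-\frac{\gamma h}4|t|^2 .
$$

For all $m\in U$, define

$$
\varrho(m)=\mathbb E_{\Delta\sim\varphi_m}e^{\min(\Lambda_1+\Lambda_2,\ \ell^7)},\qquad \phi(m)=\log(1+\varrho(m))-\ell^7\big(h\kappa(m)\ell^{-4}-2\big)_+ .
$$

Outside $\Omega_3$ we have $\phi\le1$. We claim that

$$
|\phi(m')-\phi(m)|\le\ell^{-2}\qquad\text{if }m\in\Omega_3\text{ and }m'\text{ is close to }m. \tag{20}
$$

Couple the two expectations by $z_i=s\,u_i\cdot\xi$ and $z_i'=s\,u_i'\cdot\xi$. The hypotheses of (18) fail with probability at most $4Ke^{-\ell^8/4}$. Outside that event, $\Lambda_2'-\Lambda_2=O(\ell^{-6})$.

The difference $\Lambda_1'-\Lambda_1$ is an odd cubic polynomial in $\xi$. By Part 2, the norm of its gradient is at most a constant times

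$$
h^{-1/2}\Big(\eta\,\big(\textstyle\sum z_i^4\big)^{1/2}+\big(\sum(z_i'^2-z_i^2)^2\big)^{1/2}\Big)+\eta\sqrt{h\kappa}.
$$

Thus (G1) gives $\|\Lambda_1'-\Lambda_1\|_{L^2}\lesssim\eta\sqrt{h\kappa}\lesssim\ell^{-24}$. By (G2), the difference exceeds $\ell^{-6}$ in absolute value with probability $O(e^{-c\ell^{12}})$.

The two exceptional events contribute at most $e^{-\ell^7}$ to either expectation. The second term of $\phi$ changes by $O(\ell^7\eta)$. This proves (20).

If $\phi(m)\ge a\ge3$, then $m\in\Omega_3$ and

$$
\int_{\Delta\ 2\text{-short at }m}\varphi_m(\Delta)e^\Lambda\,d\Delta\ge e^{-1}(\varrho(m)-1)\ge e .
$$

By (20), every starting point $x=m-\theta\Delta$ in this integral has $\phi(x)\ge a-\ell^{-2}$. Integrate over $m$, and use that $q(x,\cdot)$ has mass one. This gives

$$
e\,\rho(\phi\ge a)\le\rho(\phi\ge a-\ell^{-2}).
$$

Iterating from $a=4$ shows that $\rho(\phi\ge4)\le e^{-\lfloor\ell^2\rfloor}$.

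In a frame at $x$, the estimates leading to (13) also give $|\Lambda|\lesssim\mathcal M$ on $\mathcal G$. By (14) with $p=\ell$, the part of $\mathcal G$ where $\Lambda>\ell^7$ is negligible. We may therefore take

$$
\mathcal G_\theta=\mathcal G\cap\{\phi(x)<4\}\cap\{\Lambda\le\ell^7\}.
$$

On this set, $m\in\Omega_2$ and $\varrho(m)\le e^5$ by (20). For each such $m$, split the Gaussian integral according to whether $(w\cdot\Delta)^2\le8h\ell^7\,w^\top Cw$. We obtain

$$
\mathbb E_{\varphi_m}\Big[(w\cdot\Delta)^2e^{\min(\Lambda_1+\Lambda_2,\ \ell^7)}\Big]\lesssim h\big(\ell^7\varrho(m)+1\big)\,w^\top Cw .
$$

Integrating over $m$ proves (19).

**Part 4: Smoothing with the second chain.** Assume $|g|\le1$, and extend $g$ by zero outside $U$. Write $\hat q=q_{\hat\gamma,\hat h}$, and set

$$
\bar g(x)=\int g(y)\hat q(x,y)\,dy,\qquad V(x)=\int(g(y)-g(x))^2\hat q(x,y)\,dy .
$$

On $\Omega_2$ we have $\hat h\kappa\le2\ell^{-6}$. By Gaussian tail bounds, the proposed increment is $1$-short except with negligible probability. By (13) and (14) with $p=\ell$, the log acceptance ratio is at least $-1$ except with negligible probability. Hence

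$$
\int_{\Omega_2}V\,d\rho\lesssim\mathcal E_{\hat\gamma,\hat h}(g)+e^{-\ell}. \tag{21}
$$

In a frame at $x\in\Omega_2$, the Fisher information of $\hat q(x,\cdot)$ in a unit direction $v$ is

$$
\frac{\big|v-\hat\gamma\hat h\,(Wv-T[v]t)\big|^2}{2\hat h}+\frac12\|T[v]\|_F^2\lesssim\frac1{\hat h}.
$$

Here we used $\|W\|\le10$, $\|T[v]\|_F\le2$ and $\hat h|t|\le1$. The score has mean zero, so Cauchy–Schwarz gives

$$
(g-\bar g)^2\le V,\qquad\nabla\bar g^\top C\nabla\bar g\lesssim V/\hat h\qquad\text{on }\Omega_2. \tag{22}
$$

**Part 5: Comparison of Dirichlet forms.** Let $S$ be the statistic of Proposition 1. By symmetry,

$$
\mathcal E_{\gamma,h}(g)\le\int_{S\le0}(g(x)-g(y))^2\,d\mu .
$$

The part with $x\notin\Omega_1$ has mass $O(e^{-c\ell^{4/3}})$. For $x\in\Omega_1$, the drift satisfies $h|u_i\cdot t|\le2\ell^2\sqrt{h\sigma_i}$, so $\Delta=y-x$ is $1$-short except with negligible probability. It therefore suffices to integrate over $\mathcal G$. There,

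$$
(g(x)-g(y))^2\le3V(x)+3V(y)+3\int_0^1\big(\nabla\bar g(x+\theta\Delta)\cdot\Delta\big)^2d\theta .
$$

Both marginals of $\mu$ are at most $\rho$, so (21) bounds the first two terms. By (22), the last integrand is $O(\eta^2d/\hat h)=O(d\ell^{18})$. We use this bound on $\mathcal G\setminus\mathcal G_\theta$. On $\mathcal G_\theta$ we use $\mu\le\rho q$ and (19) with $w=\nabla\bar g$. Altogether,

$$
\mathcal E_{\gamma,h}(g)\lesssim\ell^{17}\mathcal E_{\hat\gamma,\hat h}(g)+d\ell^{18}e^{-\ell}.
$$

Since $d\le K$, this proves (b) when $c_0$ is large.

**Part 6: Mixing times.** Write $\tau=\tau(\varepsilon)$. If $\tau>K^2/\varepsilon$, then Theorem 1 already gives (c). Otherwise, apply (b) with $\delta=\varepsilon^3/K^2$, averaging over $h$ if it is random. With (3), this gives

$$
\operatorname{Var}_\rho g\le\tau\ell^{18}\hat{\mathcal E}(g)+2\varepsilon^2\qquad\text{for }|g|\le1 .
$$

Let $\hat P$ be the lazy version of the second chain, and let $v_k=\operatorname{Var}_\rho(\hat P^kg)$. Then

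$$
v_k-v_{k+1}\ge\tfrac12\hat{\mathcal E}(\hat P^kg)\ge\frac{v_k-2\varepsilon^2}{2\tau\ell^{18}} .
$$

Thus $v_k\le3\varepsilon^2$ once $k\ge4\tau\ell^{18}\log(1/\varepsilon)$, which proves (c). ∎
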